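\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\n}[1]{\left\lVert#1\right\rVert}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Jac}{\operatorname{Jac}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eval}{\mathcal E}
\newcommand{\risk}{\mathcal R}
\newcommand{\Hn}{\mathcal H_n}
\newcommand{\be}{\mathbf e}

\begin{document}

\title{The Sample Complexity of Testing Algebraic Complete Intersections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the number of samples needed to test whether a distribution on a disk in $\R^n$ lies within mean squared distance of order $\varepsilon$ of a complete intersection of fixed dimension, degree at most $d\ge2$, and condition number at most a sufficiently large constant. At confidence $1-\alpha$, this number is $\Theta\big((n^d+\log(1/\alpha))/\varepsilon\big)$. The previous bound, due to Tamai, was $O\big((n^{d+1}\log(1/\varepsilon)+\log(1/\alpha))/\varepsilon^2\big)$ and required a relaxation of the condition number. Our test needs no such relaxation, and it returns a regression manifold when it accepts. The matching lower bound holds even for tests that return no manifold. We also remove $\varepsilon$ from the exponential term of the arithmetic complexity, and we show that the approximation factor can be brought arbitrarily close to one with $O(n^{d+1}\varepsilon^{-1}\log(1/\varepsilon))$ samples.
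\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and Motivation}

Many methods for high-dimensional data rest on the \emph{manifold hypothesis}, the assumption that the data lie close to a manifold of small dimension. It is natural to ask how many observations it takes to check this assumption. The answer depends on which manifolds are admitted.

Fefferman, Mitter, and Narayanan \cite{FMN} treated manifolds with bounded volume and with reach bounded from below. Their sample size does not depend on the ambient dimension. Lerario, Roos Hoefgeest, Scolamiero, and Tamai \cite{LRST} treated possibly singular real varieties of bounded degree. At tolerance $\varepsilon$ they use $O(\varepsilon^{-2}\log(1/\varepsilon))$ samples, with constants that depend on the ambient dimension in a way that is not made explicit.

Tamai \cite{Tam} then introduced the class $\Hn(l,d,k)$ of $l$--dimensional complete intersections in the disk $D_R^n\subseteq\R^n$ that have degree at most $d$ and condition number at most $k$. He gave an effective test for this class whose sample size is polynomial in $n$. In this paper we find the optimal sample size for his problem as a function of the ambient dimension, the tolerance, and the confidence.

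\subsection{The Main Result: Optimal Testing of Complete Intersections}
Fix $0<\tau<R$, and let $\mathcal M_\tau$ be the set of Borel probability measures supported in $D^n_{R-\tau}$. The \emph{risk} of a non-empty compact set $Z$ is
$$\risk_\mu(Z):=\int\dist(x,Z)^2\,d\mu(x).$$

\begin{defn}\label{def:test}
Let $C,C'\ge1$. A \emph{$(C,C')$--test} with tolerance $\varepsilon$ and confidence $1-\alpha$ is a procedure that receives $m$ i.i.d.\ samples from an arbitrary $\mu\in\mathcal M_\tau$ and asserts one or both of the following statements:
\begin{enumerate}[label=(\Alph*)]
\item some $Z\in\Hn(l,d,C'k)$ has $\risk_\mu(Z)\le C\varepsilon$;
\item no $Z\in\Hn(l,d,k)$ has $\risk_\mu(Z)\le\varepsilon/C$.
\end{enumerate}
Its assertion must be true with probability at least $1-\alpha$.
\end{defn}

The main theorem of \cite{Tam} (Theorem 1.1.1, with Corollary 6.1.1) provides an effective $(C,C')$--test with a universal constant $C'>1$ and a constant $C=C(k)$. Tracking the proof gives $C$ of order $k^6$. For fixed $l,d,k$, the sample size is
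\begin{equation}\label{eq:old}
O\left(\frac{n^{d+1}\log(1/\varepsilon)+\log(1/\alpha)}{\varepsilon^2}\right).
\end{equation}
Our first theorem divides the leading term by $n\,\varepsilon^{-1}\log(1/\varepsilon)$. It also achieves $C'=1$ and makes $C$ linear in $k$.

\begin{thm}[Upper bound]\label{thm:upper}
Let $1\le l<n$, $d\ge1$, $k\ge1$, and set $C:=8Rk/\min\{\tau,1\}$. For $0<\varepsilon\le4R^2/C$ and $\alpha\in(0,1)$, there is an effective $(C,1)$--test for every sample size
$$m\ge\frac{10^4\,C}{\varepsilon}\left[\binom{n+d}{d}+\log\frac1\alpha\right].$$
With probability at least $1-\alpha$, it either correctly asserts \textnormal{(B)}, or asserts \textnormal{(A)} and returns equations for a manifold $Z\in\Hn(l,d,k)$ with $\risk_\mu(Z)\le C\varepsilon$.
\end{thm}

For $\varepsilon>4R^2/C$ no samples are needed, since every member of the class satisfies the bound in (A).

The second theorem shows that this sample size has the optimal order. This is so even if the data are noiseless, no manifold has to be returned, and the condition number is relaxed by an arbitrary constant factor.

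\begin{thm}[Lower bound]\label{thm:lower}
Let $l\ge1$ and $d\ge2$. There is $k_0=k_0(d,R,\tau)$ such that, for every $k'\ge k_0$, there are $c_0,\varepsilon_0,n_0>0$, depending only on $l,d,k',R,\tau$, with the following property. Let $n\ge n_0$, $0<\varepsilon\le\varepsilon_0$, and $0<\alpha\le1/3$. Suppose that a possibly randomized procedure uses $m$ i.i.d.\ samples and
\begin{enumerate}[label=(\roman*)]
\item accepts with probability at least $1-\alpha$ whenever $\mu\in\mathcal M_\tau$ is supported on a member of $\Hn(l,d,k_0)$;
\item rejects with probability at least $1-\alpha$ whenever $\mu\in\mathcal M_\tau$ satisfies $\risk_\mu(Z)>\varepsilon$ for all $Z\in\Hn(l,d,k')$.
\end{enumerate}
Then
$$m\ge c_0\,\frac{n^d+\log(1/\alpha)}{\varepsilon}.$$
\end{thm}

For $k\ge k_0$, a $(C,C')$--test gives such a procedure, with $k'=C'k$ and tolerance $C\varepsilon$: accept exactly when (A) is asserted. The two theorems therefore combine as follows.

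\begin{cor}
Fix $l\ge1$, $d\ge2$, $k\ge k_0$, $C\ge8Rk/\min\{\tau,1\}$, and $C'\ge1$. For all large $n$, all small $\varepsilon$, and all $\alpha\le1/3$, the least sample size of a $(C,C')$--test is
$$\Theta\left(\frac{n^d+\log(1/\alpha)}{\varepsilon}\right).$$
\end{cor}

In particular, the dimension-free bound of \cite{FMN} has no analogue for this class. Moreover, deciding whether a regression manifold exists takes as many samples as finding one, up to a constant factor.

The paper has two parts. Part I proves Theorem \ref{thm:upper} and two variants of it, and Part II proves Theorem \ref{thm:lower}. We outline them in turn.

\subsection{Part I: Testing Procedure and Upper Bounds}
We keep the basic reduction of \cite{Tam}, which replaces the distance to the zero set of a system $P$ by the residual $\n{P(x)}$. The bound \eqref{eq:old} comes from covering the space of systems, whose dimension is $(n-l)\binom{n+d}{d}$. We instead write $\n{P(x)}$ as a Gaussian average of absolute values of scalar polynomials, a device that goes back to Marcinkiewicz and Zygmund \cite{MZ}. The number of equations then drops out of the estimate. Localization in the manner of Bartlett, Bousquet, and Mendelson \cite{BBM} gives the rate $1/\varepsilon$ without a logarithm.

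Two variants become available if we allow $C'=1+\gamma$ for a small $\gamma>0$. Theorem \ref{thm:time} keeps the optimal sample size and has a search cost independent of $\varepsilon$. Theorem \ref{thm:tolerant} brings the ratio of the two risk thresholds down to $1+\gamma$, with a sample size that is still smaller than \eqref{eq:old} by a factor of order $1/\varepsilon$. We do not know whether this ratio can be attained with $O(n^d/\varepsilon)$ samples, and we make no claim that our dependence on $k$ is optimal.

\subsection{Part II: Hidden Phases and Lower Bounds}
We construct uniformly well-conditioned systems of degree $d$ that depend on $\Theta(n^d)$ hidden complex phases, one for each vertex of a graph of large girth. Each sample point reveals only the ratio of the phases at the two ends of one edge, as in angular synchronization \cite{Sin}. If the ratios are replaced by independent phases, the distribution becomes far from the whole hypothesis class. The two cases cannot be told apart until the sampled edges contain a cycle.

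Arguments based on the absence of cycles are familiar from the testing of bipartiteness and of parity constraints \cite{GR,Yos}. The main work here is to realize one with polynomial equations whose condition number stays bounded as $n$ grows. This avoids the logarithmic loss incurred by reductions from support size estimation, such as those of \cite{BFH}.

\section{Preliminaries}

\subsection{Complete Intersections and Condition Number}
Set $c:=n-l$ and $N:=\binom{n+d}{d}$. A \emph{system} is a $c$--tuple of real polynomials of degree at most $d$ in $n$ variables. For $F\in C^2(\R^n,\R^c)$, define
\begin{align*}
\n F_{C^2}&:=\max_{x\in D_R^n}\sqrt{\n{F(x)}^2+\n{\Jac F(x)}_\op^2+\n{D^2F(x)}_\op^2},\\
\delta(F)&:=\min_{x\in D_R^n}\sqrt{\n{F(x)}^2+\sigma_{\min}(\Jac F(x))^2},
\end{align*}
where $\sigma_{\min}$ is the $c$--th singular value. By \cite[Proposition 4.1.1]{Tam}, $\delta(F)$ is the $C^1$--distance from $F$ to the maps that have a singular zero in $D_R^n$. The condition number of \cite{Tam} is thus $K(F)=\n F_{C^2}/\delta(F)$. Singular values are $1$--Lipschitz in the operator norm, so
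\begin{equation}\label{eq:lip}
|\delta(F)-\delta(G)|\le\n{F-G}_{C^2}.
\end{equation}

\begin{defn}
Let $\mathcal Q(k)$ be the set of systems $P$ with $\n P_{C^2}\le1$ and $\delta(P)\ge1/k$. The class $\Hn(l,d,k)$ consists of the sets $Z_P:=P^{-1}(0)\cap D_R^n$, where $P\in\mathcal Q(k)$ has a zero in the interior of $D_R^n$.
\end{defn}

Rescaling $P$ changes neither $Z_P$ nor $K(P)$, so this is the class of \cite{Tam}. For a measure $\mu$ and points $X_1,\dots,X_m$, the \emph{auxiliary functionals} are
$$\eval_\mu(P):=\int\n{P(x)}^2d\mu(x),\qquad \eval_m(P):=\frac1m\sum_{i=1}^m\n{P(X_i)}^2.$$

Algorithms are understood in the Blum--Shub--Smale model, with algebraic outputs represented exactly. We use two facts from \cite[Chapters 13 and 14]{BPR}. First, one can decide whether a set defined by a first-order formula over the reals is empty, and find a point in it if it is not. Second, an existential sentence in $O(n)$ variables, with boundedly many polynomials of bounded degree, can be decided in $2^{O(n)}$ operations.

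\subsection{Empirical Processes}
Let $\xi_1,\dots,\xi_m$ be independent uniform signs. We need three standard inequalities. All our function classes are separable in the uniform norm, so their suprema are measurable.

\emph{Symmetrization} \cite[Lemma 6.3]{LT}. For independent $X_i$, independent of the signs, and a uniformly bounded class of functions $f$,
$$\E\sup_f\Big|\sum_i\big(f(X_i)-\E f(X_i)\big)\Big|\le2\,\E\sup_f\Big|\sum_i\xi_if(X_i)\Big|.$$

\emph{Contraction} \cite[Theorem 4.12]{LT}. If $T\subseteq\R^m$ is bounded and $\varphi$ is $A$--Lipschitz with $\varphi(0)=0$, then
$$\E\sup_{t\in T}\Big|\sum_i\xi_i\varphi(t_i)\Big|\le2A\,\E\sup_{t\in T}\Big|\sum_i\xi_it_i\Big|.$$

\emph{Bousquet's form of Talagrand's inequality} \cite{Bou}. Let the $X_i$ be i.i.d., and let $W=\sup_f|\frac1m\sum_if(X_i)|$, where $|f|\le1$, $\E f(X_1)=0$, and $\E f(X_1)^2\le\sigma^2$ for every $f$. For $t>0$, with probability at least $1-\exp(-t)$,
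\begin{equation}\label{eq:bousquet}
W\le\E W+\sqrt{\frac{2t(\sigma^2+2\E W)}{m}}+\frac{t}{3m}.
\end{equation}

\bigskip
\begin{center}
{\Large\bf Part I}\\[0.3cm]
{\large Testing Procedure and Upper Bounds}
\end{center}
\addcontentsline{toc}{part}{Part I: Testing Procedure and Upper Bounds}

\section{Geometric and Statistical Estimates}

\subsection{Residuals and Distances}
We begin with sharper versions of the zero criterion and the \L ojasiewicz inequality of \cite[Section 4]{Tam}. The proof uses the penalization behind Ekeland's variational principle \cite{Eke}.

\begin{lem}\label{lem:zero}
Let $\delta(F)\ge\delta>0$, $0<s\le1$, and $\n x\le R-s$. If $\n{F(x)}<s\delta/2$, then $F$ has a zero $y$ in the interior of $D_R^n$ with $\n{y-x}\le2\n{F(x)}/\delta$.
\end{lem}

\begin{proof}
Let $y$ minimize $\n{F(y)}+\frac\delta2\n{y-x}$ over $D_R^n$. Comparison with the value at $x$ gives $\n{F(y)}<\delta/2$ and $\n{y-x}\le2\n{F(x)}/\delta<s$. Hence $y$ is an interior point, and $\sigma_{\min}(\Jac F(y))>\delta/2$.

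Suppose that $F(y)\ne0$. Then $\n F$ is differentiable at $y$, and its gradient $\Jac F(y)^\top F(y)/\n{F(y)}$ has norm greater than $\delta/2$. A small step against this gradient lowers the penalized function, which is a contradiction.
\end{proof}

\begin{cor}\label{cor:compare}
Set $L(k):=4Rk/\min\{\tau,1\}$, and let $P\in\mathcal Q(k)$ and $\mu\in\mathcal M_\tau$.
\begin{enumerate}[label=(\roman*)]
\item If $L(k)^2\eval_\mu(P)<4R^2$, then $P$ has a zero in the interior of $D_R^n$.
\item If $P$ has such a zero, then $\eval_\mu(P)\le\risk_\mu(Z_P)\le L(k)^2\eval_\mu(P)$.
\end{enumerate}
\end{cor}

\begin{proof}
Write $L=L(k)$. Lemma \ref{lem:zero}, with $s=\min\{\tau,1\}$ and $\delta=1/k$, applies at every $x\in D_{R-\tau}^n$ with $\n{P(x)}<2R/L$. Under the hypothesis of (i) such a point exists, which proves (i).

At these points $\dist(x,Z_P)\le2k\n{P(x)}\le L\n{P(x)}$. At the other points of $D^n_{R-\tau}$ we have $\dist(x,Z_P)\le2R\le L\n{P(x)}$. Finally, $P$ is $1$--Lipschitz on $D_R^n$, so $\n{P(x)}\le\dist(x,Z_P)$. Squaring and integrating gives (ii).
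\end{proof}

\subsection{A Deviation Bound Independent of the Codimension}
Let $\mathcal B$ be the set of systems with $\n{P(x)}\le1$ on $D_R^n$. It contains $\mathcal Q(k)$ for every $k$. In the next statement the points may have different laws, as will be the case in Part II.

\begin{prop}\label{prop:mean}
Let $X_1,\dots,X_m$ be independent random points of $D_R^n$, and let $\mu$ be the average of their laws. For $\eta>0$, set
$$\mathcal B_\eta:=\{P\in\mathcal B\mid\eval_\mu(P)\le\eta\},\qquad W_\eta:=\sup_{P\in\mathcal B_\eta}|\eval_m(P)-\eval_\mu(P)|.$$
Then $\E W_\eta\le21\sqrt{N\eta/m}$.
\end{prop}

\begin{proof}
\textbf{I)} Almost surely all the $X_i$ lie in $\operatorname{supp}\mu$. The restrictions to $\operatorname{supp}\mu$ of the scalar polynomials of degree at most $d$ form a space of dimension at most $N$, on which $\n\cdot_{L^2(\mu)}$ is a norm. Let $(p_j)$ be an orthonormal basis of this space. With $p$ ranging over the same space, define
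$$S:=\sup_{\n p_{L^2(\mu)}\le1}\Big|\sum_i\xi_i|p(X_i)|\Big|.$$
By contraction and the Cauchy--Schwarz inequality,
$$\E S\le2\,\E\Big(\sum_j\Big(\sum_i\xi_ip_j(X_i)\Big)^2\Big)^{1/2}\le2\Big(\sum_{i,j}\E\,p_j(X_i)^2\Big)^{1/2}\le2\sqrt{mN}.$$

\noindent\textbf{II)} Let $g$ be a standard Gaussian vector in $\R^c$. Then
$$\n{P(x)}=\sqrt{\pi/2}\;\E_g|\langle g,P(x)\rangle|\qquad\text{and}\qquad\E_g\n{\langle g,P\rangle}_{L^2(\mu)}^2=\eval_\mu(P).$$
For each $g$, the function $\langle g,P\rangle$ is a scalar polynomial of degree at most $d$. Hence every $P\in\mathcal B_\eta$ satisfies
$$\Big|\sum_i\xi_i\n{P(X_i)}\Big|\le\sqrt{\pi/2}\;S\;\E_g\n{\langle g,P\rangle}_{L^2(\mu)}\le\sqrt{\pi\eta/2}\;S.$$

\noindent\textbf{III)} Apply symmetrization, and then contraction with the $2$--Lipschitz function $\min\{t^2,1\}$. This gives
$$\E W_\eta\le\frac8m\,\E\sup_{P\in\mathcal B_\eta}\Big|\sum_i\xi_i\n{P(X_i)}\Big|\le16\sqrt{\frac\pi2}\sqrt{\frac{N\eta}{m}}\le21\sqrt{\frac{N\eta}m}.$$
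\end{proof}

\begin{cor}\label{cor:relative}
Let $X_1,\dots,X_m$ be i.i.d.\ with law $\mu$ on $D_R^n$, where $m\ge10^4(N+\log(1/\alpha))/\eta$. With probability at least $1-\alpha$,
\begin{equation}\label{eq:relative}
|\eval_m(P)-\eval_\mu(P)|\le\tfrac14\max\{\eval_\mu(P),\eta\}\qquad\text{for all }P\in\mathcal B.
\end{equation}
\end{cor}

\begin{proof}
For $P\in\mathcal B_\eta$, the function $\n P^2-\eval_\mu(P)$ is centered, is bounded by $1$ in absolute value, and has variance at most $\int\n P^4d\mu\le\eta$. Proposition \ref{prop:mean} gives $\E W_\eta\le0.21\eta$. By \eqref{eq:bousquet} with $t=\log(1/\alpha)$, with probability at least $1-\alpha$ we have
$$W_\eta\le\big(0.21+\sqrt{2.84\cdot10^{-4}}+10^{-4}\big)\eta\le\eta/4.$$
This proves \eqref{eq:relative} on $\mathcal B_\eta$. If $P\in\mathcal B$ has $\eval_\mu(P)>\eta$, apply the bound to $\sqrt{\eta/\eval_\mu(P)}\,P\in\mathcal B_\eta$ and use homogeneity.
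\end{proof}

\section{Decision Procedure and Complexity Bounds}

\subsection{The Decision Procedure}
Set $\eta:=\varepsilon/C$, and note that $C=2L(k)$. The test searches for a system
\begin{equation}\label{eq:search}
\hat P\in\mathcal Q(k)\qquad\text{with}\qquad\eval_m(\hat P)\le\tfrac32\eta.
\end{equation}
If there is one, it asserts (A) and returns $\hat P$. Otherwise it asserts (B).

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Condition \eqref{eq:search} is a first-order formula in the coefficients of $\hat P$, so the procedure is effective. By Corollary \ref{cor:relative}, it suffices to prove correctness on the event \eqref{eq:relative}.

\noindent\textbf{I)} Suppose that (B) is false. By Corollary \ref{cor:compare}(ii), some $P\in\mathcal Q(k)$ has $\eval_\mu(P)\le\eta$. Then $\eval_m(P)\le\frac54\eta$, so the test does not assert (B).

\noindent\textbf{II)} Suppose that the test returns $\hat P$. Either $\eval_\mu(\hat P)\le\eta$, or $\frac34\eval_\mu(\hat P)\le\eval_m(\hat P)\le\frac32\eta$. In both cases $\eval_\mu(\hat P)\le2\eta$, and therefore
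\begin{equation}\label{eq:sound}
L(k)^2\eval_\mu(\hat P)\le\tfrac12C\varepsilon<4R^2.
\end{equation}
Corollary \ref{cor:compare} now gives $Z_{\hat P}\in\Hn(l,d,k)$ and $\risk_\mu(Z_{\hat P})\le C\varepsilon$.
\end{proof}

\subsection{Arithmetic Complexity}
The algorithm of \cite{Tam} searches a grid whose mesh is proportional to $\varepsilon$, and its worst-case cost bound contains the factor $\varepsilon^{-cN}$. Since $\eval_m$ is convex, a grid is needed only to handle the condition number constraint.

\begin{thm}\label{thm:time}
Let $0<\gamma\le1/3$. Theorem \ref{thm:upper} holds with $C'=1+\gamma$, and with output in $\Hn(l,d,(1+\gamma)k)$, for an algorithm that performs
$$O(mN^2)+(nk/\gamma)^{O(cN)}$$
arithmetic operations and comparisons. The implied constants depend only on $d$ and $R$.
\end{thm}

\begin{proof}
\textbf{I)} Let $|P|_\infty$ be the largest absolute value of a monomial coefficient of $P$. Each monomial involves at most $d$ variables, so each coefficient is determined by the restriction of $P$ to a coordinate subspace of dimension at most $d$. Hence there is $B=B(d,R)$ with
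$$|P|_\infty\le B\n P_{C^2},\qquad\n P_{C^2}\le BcN\,|P|_\infty.$$
Set $\theta:=\gamma/(8k)$, and cover $[-B,B]^{cN}$ by $(nk/\gamma)^{O(cN)}$ closed cubes of side $\theta/(BcN)$. Keep a cube if its center $G$ satisfies $\n G_{C^2}\le1+\theta$ and $\delta(G)\ge1/k-\theta$. The negation of each condition is an existential sentence in $O(n)$ variables, so this costs $2^{O(n)}$ operations per cube.

By \eqref{eq:lip}, the cubes that are kept cover $\mathcal Q(k)$. Each of their points $P$ satisfies $P/(1+2\theta)\in\mathcal Q((1+\gamma)k)$, because $(1+\gamma/4)/(1-\gamma/4)\le1+\gamma$.

\noindent\textbf{II)} The quadratic form $\eval_m$ is determined by the $N\times N$ empirical moment matrix, which costs $O(mN^2)$ operations. Consider an extreme point of the set of minimizers of $\eval_m$ on a cube. It lies in the relative interior of one of the $3^{cN}$ faces. By convexity and extremality, it is the unique minimizer on the affine hull of that face. We can therefore minimize $\eval_m$ on the cube by solving one linear system per face, keeping the solutions that are unique and lie in the cube, and comparing their values.

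\noindent\textbf{III)} If some point $P$ of a kept cube has $\eval_m(P)\le\frac32\eta$, assert (A) and return $\hat P:=P/(1+2\theta)$. Otherwise assert (B). The proof of Theorem \ref{thm:upper} applies, with $L((1+\gamma)k)$ in place of $L(k)$ in \eqref{eq:sound}. The factor $\frac12$ there becomes $(1+\gamma)^2/2<1$.
\end{proof}

\subsection{Nearly Equal Thresholds}
To bring the two thresholds together, we work with the risk itself. The difficulty is that a zero on $\partial D_R^n$ can leave the disk under an arbitrarily small perturbation. We therefore shrink each manifold slightly before discretizing.

\begin{lem}\label{lem:finite}
There is $h_0=h_0(d,R)>0$ with the following property. For $0<\gamma\le1$ and $0<h\le h_0\gamma/k$, one can construct a family $\mathcal F\subseteq\Hn(l,d,(1+\gamma)k)$ with $|\mathcal F|\le(1+20k/h)^{cN}$ such that every $Z\in\Hn(l,d,k)$ lies in the $2h$--neighborhood of a member of $\mathcal F$.
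\end{lem}

\begin{proof}
Let $Z=Z_P$ with $P\in\mathcal Q(k)$, and set $\tilde P(x):=P(x/(1-h/R))$. By interpolation, each homogeneous part of $P$ is a fixed linear combination of the systems $x\mapsto P(jx/d)$, $0\le j\le d$. These have $C^2$--norm at most $1$. Hence $\lVert\tilde P-P\rVert_{C^2}\le Ah$ for $h\le R/2$, where $A=A(d,R)$. Take $h_0:=\min\{R/2,1/(4A+4)\}$.

Set $\theta:=h/(5k)$. Greedily construct a maximal $\theta$--separated subset $\mathcal G$ of the ball $\{\n Q_{C^2}\le2\}$ in the space of systems. Each step is a first-order problem, and comparison of volumes gives $|\mathcal G|\le(1+4/\theta)^{cN}$. Let $\mathcal F$ consist of the sets $Z_Q$ for which $Q\in\mathcal G$ has an interior zero and $K(Q)\le(1+\gamma)k$.

Choose $Q\in\mathcal G$ with $\lVert Q-\tilde P\rVert_{C^2}\le\theta$. Then $\n{Q-P}_{C^2}\le\gamma/(4k)$, so \eqref{eq:lip} gives $K(Q)\le(1+\gamma)k$ and $\delta(Q)\ge1/(2k)$. For $z\in Z_P$, the point $\tilde z:=(1-h/R)z$ satisfies
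$$\n{\tilde z-z}\le h,\qquad\n{\tilde z}\le R-h,\qquad\n{Q(\tilde z)}\le\theta<h/(4k).$$
By Lemma \ref{lem:zero}, $Q$ has an interior zero within distance $h$ of $\tilde z$. Thus $Z_Q\in\mathcal F$ and $\dist(z,Z_Q)\le2h$.
\end{proof}

\begin{thm}\label{thm:tolerant}
There is $C_1=C_1(d,R)$ with the following property. Let $0<\gamma\le1$, $0<\varepsilon\le4R^2$, and
$$m\ge\frac{C_1}{\gamma^2\varepsilon}\left[cN\log\Big(2+\frac{k}{\gamma\varepsilon}\Big)+\log\frac1\alpha\right].$$
There is an effective procedure which, given $m$ i.i.d.\ samples from any probability measure $\mu$ on $D_R^n$, does one of the following with probability at least $1-\alpha$:
\begin{enumerate}[label=(\Alph*)]
\item it returns $Z\in\Hn(l,d,(1+\gamma)k)$ with $\risk_\mu(Z)\le(1+\gamma)\varepsilon$;
\item it correctly asserts that no $Z\in\Hn(l,d,k)$ has $\risk_\mu(Z)\le\varepsilon$.
\end{enumerate}
\end{thm}

\begin{proof}
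Apply Lemma \ref{lem:finite} with $h:=\gamma\min\{h_0/k,\sqrt\varepsilon/20\}$. Return a member $Z$ of $\mathcal F$ that satisfies the first-order condition
$$\frac1m\sum_i\dist(X_i,Z)^2\le(1+\gamma/2)\varepsilon,$$
and assert (B) if there is none.

If some member of $\Hn(l,d,k)$ has risk at most $\varepsilon$, then by Minkowski's inequality some member of $\mathcal F$ has risk at most $(\sqrt\varepsilon+2h)^2\le(1+\gamma/4)\varepsilon$. An error can therefore occur only if a member of $\mathcal F$ with risk at most $(1+\gamma/4)\varepsilon$ fails the condition, or a member with risk above $(1+\gamma)\varepsilon$ satisfies it.

Squared distances lie in $[0,4R^2]$. By the multiplicative Chernoff bounds, for each member of $\mathcal F$ this happens with probability at most $\exp(-c_1\gamma^2\varepsilon m/R^2)$, where $c_1>0$ is universal. Since $\varepsilon\le4R^2$, we have $\log(1+20k/h)=O_{d,R}(\log(2+k/(\gamma\varepsilon)))$. A union bound over $\mathcal F$ completes the proof.
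\end{proof}

\bigskip
\begin{center}
{\Large\bf Part II}\\[0.3cm]
{\large Hidden Phases and Lower Bounds}
\end{center}
\addcontentsline{toc}{part}{Part II: Hidden Phases and Lower Bounds}

\section{A Family of Well-Conditioned Systems}
Throughout this part, $d\ge2$ and $n$ is large. Set
$$q:=\Big\lfloor\frac{n-l-4d+2}{2d+3}\Big\rfloor,\qquad[q]:=\{1,\dots,q\},\qquad\mathcal A:=[q]^{d-1}.$$
We identify $\mathbb C^q$ with $\R^{2q}$. We write $\be_1,\dots,\be_q$ for the standard basis of $\R^q\subseteq\mathbb C^q$, and $\mathbb T$ for the unit circle in $\mathbb C$.

\subsection{Random Families of Unitary Matrices}
Let $U=(U_a)_{a\in\mathcal A}$ be a family of unitary $q\times q$ matrices. For $u=(u_1,\dots,u_{d-1})\in(\R^q)^{d-1}$, define
$$U(u):=\sum_{a\in\mathcal A}u_1(a_1)\cdots u_{d-1}(a_{d-1})\,U_a,\qquad\n U:=\max_{\n{u_1}=\dots=\n{u_{d-1}}=1}\n{U(u)}_\op,$$
where $u_s(i)$ is the $i$--th coordinate of $u_s$. In particular, $U(\be_{a_1},\dots,\be_{a_{d-1}})=U_a$.

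\begin{lem}\label{lem:haar}
There is $\Lambda=\Lambda(d)$ such that, if the $U_a$ are independent and Haar distributed, then $\n U\le\Lambda$ with probability at least $1-\exp(-q)$.
\end{lem}

\begin{proof}
The number $\n U$ is the norm of the real $(d+1)$--linear form $\operatorname{Re}\langle U(u)y,y'\rangle$, where $y,y'\in\mathbb C^q$. Fix unit arguments. The variables $\operatorname{Re}\langle U_ay,y'\rangle$ are independent, and each is distributed as a coordinate of a uniform point of $S^{2q-1}$. Such a coordinate is symmetric, and its even moments are at most those of a centered Gaussian of variance $1/(2q)$. Its moment generating function is therefore at most $\exp(t^2/(4q))$.

The squares of the coefficients $u_1(a_1)\cdots u_{d-1}(a_{d-1})$ sum to $1$. It follows that the form exceeds $t>0$ with probability at most $\exp(-qt^2)$.

Take a $1/(2d+2)$--net of each of the $d+1$ unit spheres, so that the product of the nets has at most $(4d+5)^{(d+3)q}$ points. By multilinearity, $\n U$ is at most twice the maximum of the form on this product. A union bound proves the claim with $\Lambda:=2\sqrt{1+(d+3)\log(4d+5)}$.
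\end{proof}

\subsection{The Systems and Their Condition Numbers}
We split the coordinates of $\zeta\in\R^n$ into the blocks
$$(u_s,r_s,t_s)\in\R^q\times\R\times\R\quad(1\le s\le2d-1),\qquad y,y'\in\mathbb C^q,\qquad z\in\R^l,$$
and a possibly empty block $v$ of remaining coordinates. Write
$$u:=(u_1,\dots,u_{d-1}),\qquad u':=(u_d,\dots,u_{2d-2}),\qquad w:=u_{2d-1}.$$
Given two unitary families $U$ and $V$, let $F=F_{U,V}$ be the system formed by the left-hand sides of the following equations, where $1\le s\le2d-1$:
\begin{gather}
u_s(i)^2-u_s(i)=0\quad(i\in[q]),\qquad r_s-\n{u_s}^2=0,\qquad t_s^2+(r_s-1)^2-\tfrac14=0,\label{eq:select}\\
y-U(u)^*w=0,\qquad V(u')y'-V(u)y=0,\qquad v=0.\label{eq:link}
\end{gather}
There is one real equation for each real coordinate outside $z$. Thus $F$ has $n-l$ components, all of degree at most $d$.

The equations \eqref{eq:select} force each $u_s$ to be a basis vector. The matrices in \eqref{eq:link} are then unitary. The next proposition makes this quantitative.

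\begin{prop}\label{prop:condition}
Set $\lambda:=(R-\tau)/\sqrt{5d}$ and $P_{U,V}(x):=F_{U,V}(x/\lambda)$. There is $k_0=k_0(d,R,\tau)$ such that $K(P_{U,V})\le k_0$ whenever $\n U\le\Lambda$ and $\n V\le\Lambda$.
\end{prop}

\begin{proof}
Set $\rho:=R/\lambda$. In steps I--III, all constants depend only on $d$ and $\rho$.

\noindent\textbf{I)} The system $F$ consists of at most $6d$ blocks of equations. Each block is a sum of at most four terms $T(\zeta,\dots,\zeta)$, where $T$ is constant or multilinear of order at most $d$, with norm at most $\max\{2,\Lambda\}$. Here we use that the coordinatewise product on $\R^q$ has norm $1$. Hence $\n F$, $\n{\Jac F}_\op$, and $\n{D^2F}_\op$ are bounded on $D^n_{\rho+1}$ by a constant $M$.

\noindent\textbf{II)} Call $\bar\zeta\in D^n_{\rho+1}$ \emph{special} if each of its triples $(u_s,r_s,t_s)$ has the form $(\be_i,1,\pm\frac12)$. Let $J$ be the Jacobian of $F$ at a special point with respect to all variables except $z$. Order the variables as $u_1,r_1,t_1,\dots,u_{2d-1},r_{2d-1},t_{2d-1},y,y',v$, and order the equations correspondingly.

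Then $J$ is block lower triangular. Its diagonal blocks are $\operatorname{diag}(2u_s(i)-1)$, $1$, and $2t_s$ for each $s$, followed by $I$, one of the matrices $V_a$, and $I$. All of these are orthogonal. Thus $J=J_0+J_1$, where $J_0$ is block diagonal and orthogonal, and $J_1$ is strictly block lower triangular with $\n{J_1}_\op\le M+1$. Since $(J_0^{-1}J_1)^{6d}=0$, the Neumann series for $J^{-1}$ is finite, and
$$\sigma_{\min}(\Jac F(\bar\zeta))\ge\sigma_0:=\Big(\sum_{i=0}^{6d-1}(M+1)^i\Big)^{-1}.$$

\noindent\textbf{III)} Let $\zeta\in D_\rho^n$ satisfy $\n{F(\zeta)}\le\theta$, where $\theta$ is a small constant. Every real $t$ satisfies $|t^2-t|\ge\frac12\dist(t,\{0,1\})$. Hence there are $\bar u_s\in\{0,1\}^q$ with $\n{u_s-\bar u_s}\le2\theta$. The other equations in \eqref{eq:select} give
$$r_s=\n{\bar u_s}^2+O(\theta),\qquad(r_s-1)^2\le\tfrac14+\theta.$$
For small $\theta$, the integer $\n{\bar u_s}^2$ must therefore equal $1$. It follows that $r_s=1+O(\theta)$ and $|t_s|=\frac12+O(\theta)$. So $\zeta$ is within distance $O(\theta)$ of a special point.

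By steps I and II, we can fix $\theta$ so small that $\sigma_{\min}(\Jac F(\zeta))\ge\sigma_0/2$ for all such $\zeta$. Consequently,
$$\n{F(\zeta)}^2+\sigma_{\min}(\Jac F(\zeta))^2\ge\min\{\theta,\sigma_0/2\}^2\qquad\text{for all }\zeta\in D_\rho^n.$$

\noindent\textbf{IV)} After rescaling we obtain
$$\n{P_{U,V}}_{C^2}\le\sqrt3\,M\max\{1,\lambda^{-2}\},\qquad\delta(P_{U,V})\ge\min\{1,\lambda^{-1}\}\min\{\theta,\sigma_0/2\}.$$
The ratio of these bounds is the required $k_0$.
\end{proof}

\subsection{Encoding the Phases}
Fix a family $U$. For a triple $e=(a,a',j)\in\mathcal A\times\mathcal A\times[q]$, a phase $\omega\in\mathbb T$, and $z\in D_1^l$, define $X_e(\omega,z):=\lambda\zeta$. Here $\zeta$ has the given block $z$, and its other blocks are
\begin{gather*}
u=(\be_{a_1},\dots,\be_{a_{d-1}}),\qquad u'=(\be_{a'_1},\dots,\be_{a'_{d-1}}),\qquad w=\be_j,\\
r_s=1,\qquad t_s=\tfrac12,\qquad y=U_a^*\be_j,\qquad y'=\omega\,U_{a'}^*\be_j,\qquad v=0.
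\end{gather*}
Since $\n\zeta^2\le\frac94(2d-1)+3\le5d$, the point $X_e(\omega,z)$ lies in $D^n_{R-\tau}$.

Given phases $b_{a,j}\in\mathbb T$ for $(a,j)\in\mathcal A\times[q]$, set
\begin{equation}\label{eq:V}
V_a:=\operatorname{diag}(b_{a,1},\dots,b_{a,q})\,U_a.
\end{equation}
At the point $\zeta$ above, $V(u')y'-V(u)y=(\omega b_{a',j}-b_{a,j})\be_j$, and all the other equations hold. Therefore
\begin{equation}\label{eq:phase}
P_{U,V}\big(X_e(\omega,z)\big)=0\qquad\Longleftrightarrow\qquad\omega=b_{a,j}\overline{b_{a',j}}.
\end{equation}
Fix one $a\in\mathcal A$ and set $x_0:=X_{(a,a,1)}(1,0)$. This point does not depend on the phases, and it is a zero of $P_{U,V}$ for every choice of them.

\section{Indistinguishability and Sample Complexity}

\subsection{Independent Phases Are Far from the Class}
When $\omega$ and $z$ both vary, $X_e(\omega,z)$ sweeps out a cylinder of dimension $l+1$. A well-conditioned system of $n-l$ equations cannot be small on such a cylinder.

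\begin{lem}\label{lem:cylinder}
There is $\kappa=\kappa(l,d,k',R,\tau)>0$ such that, for every $U$, every triple $e$, and every $P\in\mathcal Q(k')$,
$$\E\n{P(X_e(\omega,z))}^2\ge2\kappa,$$
where $(\omega,z)$ is uniform on $\mathbb T\times D_1^l$.
\end{lem}

\begin{proof}
Write $\omega=\exp(\mathrm i\phi)$ and $f(\phi,z):=P(X_e(\omega,z))$. Each component of $f$ is a trigonometric polynomial of degree at most $d$ in $\phi$, and a polynomial of degree at most $d$ in $z$. Such functions form a finite-dimensional space that depends only on $l$ and $d$, so differentiation is bounded on it in the $L^2$--norm. Summing over the components gives
$$\E\n{\Jac f}_{\mathrm F}^2\le B\,\E\n f^2,$$
where $\n\cdot_{\mathrm F}$ is the Frobenius norm and $B=B(l,d)$.

The $l+1$ partial derivatives of $X_e$ are orthogonal and have length $\lambda$. Wherever $\Jac P$ has rank $n-l$, their span contains a unit vector of its row space. At every point we therefore have
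$$\sigma_{\min}\big(\Jac P(X_e(\omega,z))\big)\le\lambda^{-1}\n{\Jac f(\phi,z)}_{\mathrm F}.$$
Since $\delta(P)\ge1/k'$, averaging yields $(k')^{-2}\le(1+B\lambda^{-2})\,\E\n f^2$.
\end{proof}

We now choose the set of triples. Fix an integer $\Delta\ge2$, independent of $n$, such that
\begin{equation}\label{eq:Delta}
21\sqrt{4(2d+4)^d/\Delta}\le\kappa/10.
\end{equation}
Let $g$ be the largest integer with $\Delta^g\le q^{d-1}/2$. For large $n$ we have $g\ge2$.

We use a greedy construction in the style of Erd\H os and Sachs \cite{ES}. Take a graph on $\mathcal A$ that is edge-maximal among those with maximum degree at most $\Delta$ and no cycle of length at most $g$. Any two vertices of degree less than $\Delta$ are at distance at most $g-1$, since otherwise they could be joined. There are thus at most $1+\Delta+\dots+\Delta^{g-1}\le|\mathcal A|/2$ such vertices, and the graph has at least $\Delta|\mathcal A|/4$ edges.

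Orient these edges arbitrarily. Let $\Gamma$ be the set of triples $(a,a',j)$ in which $(a,a')$ is an oriented edge and $j\in[q]$. We regard $(a,a',j)$ as an edge between $(a,j)$ and $(a',j)$. Then $\Gamma$ is the edge set of a graph on $q^d$ vertices with maximum degree at most $\Delta$ and no cycle of length at most $g$, and
\begin{equation}\label{eq:edges}
|\Gamma|\ge\Delta q^d/4.
\end{equation}
Given $(\omega_e,z_e)_{e\in\Gamma}$, let $\nu$ be the uniform probability measure on the points $X_e(\omega_e,z_e)$, $e\in\Gamma$.

\begin{prop}\label{prop:far}
Fix $U$, and let the pairs $(\omega_e,z_e)$ be independent and uniform on $\mathbb T\times D_1^l$. For large $n$, with probability at least $9/10$, we have $\eval_\nu(P)\ge\kappa$ for all $P\in\mathcal Q(k')$.
\end{prop}

\begin{proof}
The measure $\nu$ is the empirical measure of $|\Gamma|$ independent points. Let $\bar\nu$ be the average of their laws. By Lemma \ref{lem:cylinder}, $\eval_{\bar\nu}\ge2\kappa$ on $\mathcal Q(k')$.

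For large $n$ we have $N\le(n+1)^d\le(2d+4)^dq^d$. Proposition \ref{prop:mean} with $\eta=1$, together with \eqref{eq:Delta} and \eqref{eq:edges}, gives
$$\E\sup_{P\in\mathcal B}|\eval_\nu(P)-\eval_{\bar\nu}(P)|\le21\sqrt{N/|\Gamma|}\le\kappa/10.$$
The claim follows from Markov's inequality.
\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $k_0$ from Proposition \ref{prop:condition}, and set $\varepsilon_0:=\kappa/4$ and $\beta:=2\varepsilon/\kappa\le1/2$. We define two random measures of the form
$$\mu:=(1-\beta)\,\delta_{x_0}+\beta\nu\in\mathcal M_\tau,$$
where $\delta_{x_0}$ is the point mass at $x_0$. In both, the $U_a$ are Haar distributed and the $z_e$ are uniform on $D_1^l$, all independently. The phases $\omega_e$ are chosen independently of $U$ and of the $z_e$, in one of two ways.
\begin{itemize}
\item In the \emph{planted model}, draw independent uniform phases $b_{a,j}$, and set $\omega_e:=b_{a,j}\overline{b_{a',j}}$ for $e=(a,a',j)$.
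\item In the \emph{independent model}, the $\omega_e$ are independent and uniform.
\end{itemize}
Let $p_{\mathrm{pl}}$ and $p_{\mathrm{ind}}$ be the acceptance probabilities of the procedure, averaged over the respective model.

\medskip
\noindent\textbf{I)} In the planted model, the family $V$ of \eqref{eq:V} also consists of independent Haar matrices. By Lemma \ref{lem:haar}, both $\n U$ and $\n V$ are at most $\Lambda$ with probability at least $1-2\exp(-q)$. On this event, Proposition \ref{prop:condition} and \eqref{eq:phase} show that $\mu$ is supported on $Z_{P_{U,V}}\in\Hn(l,d,k_0)$. Hence $p_{\mathrm{pl}}\ge\frac23(1-2\exp(-q))$.

In the independent model, consider the event of Proposition \ref{prop:far}. On it, Corollary \ref{cor:compare}(ii) gives
\begin{equation}\label{eq:far}
\risk_\mu(Z)\ge\beta\kappa>\varepsilon\qquad\text{for all }Z\in\Hn(l,d,k').
\end{equation}
Hence $p_{\mathrm{ind}}\le\frac13+\frac1{10}$. For large $n$ we conclude that
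\begin{equation}\label{eq:gap}
p_{\mathrm{pl}}-p_{\mathrm{ind}}\ge\tfrac15.
\end{equation}

\noindent\textbf{II)} Generate the sample from $m$ i.i.d.\ labels that are independent of all other choices. A label equals a given $e\in\Gamma$ with probability $\beta/|\Gamma|$, and then produces the point $X_e(\omega_e,z_e)$. With the remaining probability $1-\beta$ it produces $x_0$.

Condition on the labels, and suppose that the distinct edges among them form a forest. Root each tree, and in the planted model reveal the phases $b_{a,j}$ from the roots outward. Each edge brings in a new independent uniform phase. The $\omega_e$ on the forest are therefore independent and uniform, and independent of $U$ and the $z_e$. The sample is the same function of these variables in both models, so it has the same conditional law. Thus $|p_{\mathrm{pl}}-p_{\mathrm{ind}}|$ is at most the probability that the sampled edges contain a cycle.

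Suppose that $m\le q^d/(4\beta\Delta^3)$. There are at most $q^d\Delta^i$ cycles of length $i$, and none with $i\le g$. All edges of a given cycle of length $i$ are sampled with probability at most $(m\beta/|\Gamma|)^i$. By \eqref{eq:edges} and the inequality $\Delta^{g+1}>q^{d-1}/2$, the probability of a cycle is at most
$$q^d\sum_{i>g}\Big(\frac{4m\beta}{q^d}\Big)^i\le2q^d\Delta^{-3(g+1)}\le16\,q^{3-2d}\le\frac{16}q.$$
For large $n$ this contradicts \eqref{eq:gap}. Hence
\begin{equation}\label{eq:first}
m>\frac{\kappa\,q^d}{8\Delta^3\varepsilon}.
\end{equation}

\noindent\textbf{III)} Fix $U$ with $\n U\le\Lambda$. By Proposition \ref{prop:far}, we can also fix $\nu$ so that $\mu$ satisfies \eqref{eq:far}. The point mass $\delta_{x_0}$ is supported on $Z_{P_{U,U}}\in\Hn(l,d,k_0)$. The procedure therefore accepts the sample $(x_0,\dots,x_0)$ with probability at least $1-\alpha$.

Under $\mu$ this sample occurs with probability at least $(1-\beta)^m\ge\exp(-2\beta m)$. Hence $(1-\alpha)\exp(-2\beta m)\le\alpha$. For $\alpha\le1/3$ we have $1-\alpha\ge\sqrt\alpha$, and so
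\begin{equation}\label{eq:second}
m\ge\frac{\log(1/\alpha)}{4\beta}=\frac{\kappa\log(1/\alpha)}{8\varepsilon}.
\end{equation}
Finally, $q\ge n/(2d+4)$ for large $n$, and $\kappa$ and $\Delta$ depend only on $l,d,k',R,\tau$. Averaging \eqref{eq:first} and \eqref{eq:second} proves the theorem.
\end{proof}

\end{document}
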